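# TIGHT RATES FOR FEDERATED LORA UNDER CLIENT HETEROGENEITY: ARBITRARY STEPSIZES AND UNBOUNDED DISSIMILARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated low-rank adaptation (LoRA) trains two factors on each client and averages them at a server. The factorized loss is not globally smooth, and the factors may grow during training. For full-batch training without a bound on the factors, a recent analysis shows that the minimum squared factor-gradient norm after $T$ rounds is $O(1/\log T)$. We determine the worst-case rate of this algorithm for every number $K\ge2$ of local steps. Under the same assumptions it is $\Theta(T^{-1/3})$, and our bounds also match in the smoothness, the heterogeneity and the initial gap. With no dissimilarity assumption it is $\Theta(T^{-1/4})$. More generally, if gradient dissimilarity grows like $\|W\|^\alpha$ with $0\le\alpha\le1$, the rate is $\Theta(T^{-1/(3+\alpha)})$. The lower bound needs only four clients and a rank-one adapter of a $3\times3$ matrix. For each horizon, one instance is hard for all stepsize sequences at once, including arbitrarily large stepsizes chosen in hindsight.

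## 1 INTRODUCTION

Federated averaging reduces communication by letting clients take several gradient steps between aggregations (McMahan et al., 2017). LoRA reduces the size of each message by writing the update of a frozen weight matrix as a product $BA$ of two thin matrices (Hu et al., 2021). In their simplest combination, clients update both factors and the server averages each factor.

Heterogeneous data make this combination hard to analyze. Local steps drift toward different client objectives. In factor space, both the curvature and the disagreement between clients increase with the factor norm, so the drift can worsen as training proceeds.

Anonymous (2026) quantified this interaction for full-batch training with full participation. Their main theorem gives an $O(1/\log T)$ rate under weight-space smoothness, a lower-bounded loss and bounded gradient dissimilarity. They obtain $O(T^{-2/3})$ if the trajectory is also assumed bounded. For centralized LoRA, Wang et al. (2026) prove $O(T^{-1/2})$ without such an assumption. These results leave a wide gap, and they do not show how much of it better stepsizes could close. This paper answers the following question: *What is the best rate that federated LoRA can guarantee with any choice of local stepsizes?*

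We keep the algorithm and the stationarity measure of Anonymous (2026). Our contributions are:

- We improve $O(1/\log T)$ to $O(T^{-1/3})$ under the same assumptions. A constant stepsize attains this rate, and so does a server rule that does not know $T$.
- We remove the bounded dissimilarity assumption and obtain $O(T^{-1/4})$. The rate $O(T^{-1/(3+\alpha)})$ interpolates between the two settings.
- We prove matching lower bounds for every $\alpha\in[0,1]$ and $K\ge2$, with no restriction on the stepsize sequence. In particular, two local steps are polynomially slower than one in the worst case, however they are tuned.

## 2 RELATED WORK

**Convergence of centralized LoRA.** Mu & Klabjan (2025) analyzed simultaneous gradient descent through the stacked factors and proved an $O(1/\log T)$ rate. Wang et al. (2026) improved it to $O(T^{-1/2})$ by using the total descent and Cauchy–Schwarz to bound the factor norm. Neither setting has client drift.

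**Convergence of federated LoRA.** Several analyses assume bounded factors (Guo et al., 2025; Zhang et al., 2026; Jeon et al., 2026). Ma et al. (2026) obtain $O(T^{-1/2})$ for a different method, which freezes complementary parts of the two factors. The closest work is Anonymous (2026). Our upper bounds use their strategy of retaining a negative update-norm term and controlling the trajectory and the accumulated drift in one induction. We run this induction at larger stepsizes and allow the dissimilarity to grow. The main new construction is the lower bound.

**Lower bounds for local methods.** Karimireddy et al. (2020) show that drift slows FedAvg on strongly convex problems, even with adaptive stepsizes below a threshold. Convex lower bounds were developed by Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024). From this literature we take the use of client terms that cancel in the average. Long, shallow descents are also a standard device in nonconvex lower bounds (Cartis et al., 2010). Our instance adds a multiscale perturbation that cancels the progress of all large stepsizes on a common set of server positions.

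## 3 THEORETICAL ANALYSIS

We state the setting, derive the upper bounds and then show that they cannot be improved. Matrix norms are Frobenius norms. All proofs are in Appendix A.

### 3.1 PROBLEM FORMULATION AND ASSUMPTIONS

Given client losses $F_i:\mathbb R^{d_1\times d_2}\to\mathbb R$ with mean $F=\frac1N\sum_iF_i$, the goal is to minimize $F(BA)$ over $B\in\mathbb R^{d_1\times r}$ and $A\in\mathbb R^{r\times d_2}$.

**Assumption 3.1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz, where $L>0$.

**Assumption 3.2 (Lower bound).** $F^\star:=\inf F>-\infty$.

**Assumption 3.3 (Dissimilarity of order $\alpha$).** For some $\sigma>0$ and $\alpha\in[0,1]$, and all $W$,
$$\frac1N\sum_i\|\nabla F_i(W)-\nabla F(W)\|^2\le\sigma^2(1+\|W\|)^{2\alpha}.$$

The upper bounds use this inequality only at server iterates. The case $\alpha=0$ is therefore the setting of Anonymous (2026). The case $\alpha=1$ is **not an additional assumption**: it follows from Assumption 3.1 with $\sigma=\max\{L,\max_i\|\nabla F_i(0)\|\}$.

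### 3.2 STACKED PARAMETERS

Write $V=[B^\top,A]^\top$, $g(V)=BA$, $J_i=F_i\circ g$ and $J=F\circ g$. Round $t$ of the algorithm is
$$V^i_{t,0}=V_t,\qquad V^i_{t,k+1}=V^i_{t,k}-\eta_t\nabla J_i(V^i_{t,k}),\qquad V_{t+1}=\frac1N\sum_iV^i_{t,K}.\tag{1}$$
We use the notation
$$h_t=K\eta_t,\qquad H_t=\sum_{s<t}h_s,\qquad\Delta_t=V_{t+1}-V_t,\qquad\mathcal M_T=\min_{0\le t<T}\|\nabla J(V_t)\|^2.$$
The initialization enters through any two positive numbers
$$E\ge J(V_0)-F^\star,\qquad Q\ge\|V_0\|^2+L^{-1}\max_i\|\nabla F_i(g(V_0))\|.\tag{2}$$

### 3.3 MAIN RESULTS

The first step bounds the effect of one round. The second turns this bound into convergence rates. The third constructs a matching instance.

**Step 1: Local drift and descent.** The following is a version of Lemma 3.7 of Anonymous (2026).

**Lemma 3.4 (One-round descent).** *Suppose Assumptions 3.1 and 3.3 hold. Let $\rho\ge\max\{Q,\|V_t\|^2\}$ and $\sigma_t=\sigma(1+\|V_t\|^2)^\alpha$. If $0<h_t\le1/(28L\rho)$, then $\Delta_t=-h_t(\nabla J(V_t)+D_t)$ with*
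$$\|D_t\|^2\le\tfrac18\|\nabla J(V_t)\|^2+98L^2h_t^2\rho^3\sigma_t^2,\tag{3}$$
*and*
$$J(V_{t+1})\le J(V_t)-\frac{h_t}4\|\nabla J(V_t)\|^2-\frac{\|\Delta_t\|^2}{4h_t}+49L^2h_t^3\rho^3\sigma_t^2.\tag{4}$$

**Step 2: Trajectory growth and convergence.** The squared factor norm grows at most linearly in the cumulative stepsize.

**Lemma 3.5 (Admissible schedules).** *Suppose Assumptions 3.1–3.3 hold, and put $\rho_t=2Q+16EH_t$. If the stepsizes are positive and*
$$28Lh_t\rho_t\le1\quad(t<T),\qquad49L^2\sigma^2\sum_{t<T}h_t^3\rho_t^3(1+\rho_t)^{2\alpha}\le E,\tag{5}$$
*then $\sum_{t<T}h_t\|\nabla J(V_t)\|^2\le8E$.*

**Theorem 3.6 (Polynomial convergence).** *Suppose Assumptions 3.1–3.3 hold, let $K\ge1$, and put $a=1/(3+\alpha)$. Below, $\gamma>0$ is a sufficiently small constant. It and the $O(\cdot)$ constants depend only on $L,\sigma,E,Q,\alpha$.*

*(a) The constant stepsize $h_t=\gamma T^{a-1}$ gives $\mathcal M_T=O(T^{-a})$. For $\alpha=0$, a suitable constant stepsize gives, with an absolute constant $C$,*
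$$\mathcal M_T\le C\left[\Big(\frac{L\sigma E^4}T\Big)^{1/3}+\Big(\frac{LE^3}T\Big)^{1/2}+Q\Big(\frac{L\sigma E}T\Big)^{2/3}+\frac{LEQ}T\right].\tag{6}$$

*(b) The schedule $h_t=\gamma(t+1)^{a-1}/\log^a(t+3)$ gives $\mathcal M_T=O((\log T/T)^a)$ for all $T\ge2$.*

*(c) Let $\xi_0=1$, $\bar\rho_t=1+Q+\|V_t\|^2$, and*
$$h_t=\min\left\{\frac1{28L\bar\rho_t},\frac{\xi_t}{7L\sigma\bar\rho_t^{\,3/2+\alpha}}\right\},\qquad\xi_{t+1}=\begin{cases}\xi_t/2,&\|\Delta_t\|<3h_t\xi_t,\\ \xi_t,&\text{otherwise}.\end{cases}$$
*Then $\mathcal M_T=O(T^{-a})$ for all $T\ge1$.*

Like the harmonic schedule of Anonymous (2026), schedule (b) is fixed in advance and independent of $T$. Rule (c) removes its logarithm and needs no extra communication.

**Step 3: A lower bound for all stepsizes.**

**Theorem 3.7 (One instance for every stepsize sequence).** *Fix $\alpha\in[0,1]$ and $L,\sigma,E>0$, and put $\mu=\max\{1,\sqrt{E/L},\sigma/L\}$. There is a $T_0$, depending only on these parameters, with the following property.*

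*For every $T\ge T_0$ and $K\ge2$, there are four $C^\infty$ losses on $\mathbb R^{3\times3}$ and an initialization with $r=1$ that satisfy Assumptions 3.1–3.3 and (2) with $Q=5\mu$, such that **every** sequence of stepsizes $\eta_t\ge0$ in (1) gives*
$$\mathcal M_T\ge c\left(\frac{L\sigma E^{4+2\alpha}}{\mu^\alpha T}\right)^{1/(3+\alpha)}.\tag{7}$$
*Here $c>0$ is an absolute constant.*

The two theorems determine the worst-case rate for $K\ge2$ as $T\to\infty$, with $L,\sigma,E$ and $Q\ge5\mu$ fixed.

| Dissimilarity | Anonymous (2026) | This paper |
|---|---|---|
| Bounded | $O(1/\log T)$ | $\Theta\big((L\sigma E^4/T)^{1/3}\big)$ |
| Order $\alpha\in(0,1)$ | not covered | $\Theta(T^{-1/(3+\alpha)})$ |
| No assumption | not covered | $\Theta(T^{-1/4})$ |

**Outline of the construction.** The server moves along an axis on which the loss has slope about $-1/R$, and it must cross the interval $[2R,3R]$. Heterogeneity pushes the clients off this axis. Away from the axis we reverse the slope, so that the last $K-1$ local steps exactly undo the first.

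Smoothness prevents this reversal from holding everywhere near the axis. We therefore use a sawtooth at each dyadic distance from the axis. The reversal fails only near the drops of these sawtooth functions, which occupy a geometrically decreasing fraction of the interval. On the remaining set, a round makes progress only if the first local step stays very close to the axis, and that progress is $O(R^{-5-2\alpha})$. Crossing the interval thus takes $\Omega(R^{6+2\alpha})$ rounds.

### 3.4 ADDITIONAL DISCUSSION

**The cost of a second local step.** For $K=1$, algorithm (1) is centralized gradient descent and attains $O(T^{-1/2})$ (Wang et al., 2026). Theorem 3.7 excludes this guarantee for every $K\ge2$. It also shows that the $O(T^{-2/3})$ guarantee of Anonymous (2026) cannot hold uniformly once their trajectory assumption is dropped.

**Scope of the lower bound.** Theorem 3.7 covers warmup, cyclic schedules, norm-adaptive rules and line searches, since each produces some sequence $(\eta_t)$. Padding with zeros extends it to larger matrices and ranks. The instance depends on $T$ and $K$, and its initialization satisfies $B_0=A_0^\top$. We make no lower-bound claim for the particular initialization $B_0=0$, or for methods outside (1), such as those with control variates, a server stepsize, or stepsizes that vary within a round.

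## 4 CONCLUSION

Full-batch federated LoRA with at least two local steps has worst-case rate $\Theta(T^{-1/3})$ under bounded dissimilarity and $\Theta(T^{-1/4})$ without it. Simple stepsize rules attain these rates, and no choice of round-wise stepsizes improves them. Faster guarantees require further assumptions or a change to the algorithm.

## A PROOFS FOR THE THEORETICAL ANALYSIS

### A.1 DESCENT AND THE UPPER BOUNDS

#### A.1.1 Proof of Lemma 3.4

The chain rule gives
$$\nabla J_i(V)=\begin{bmatrix}GA^\top\\G^\top B\end{bmatrix},\qquad G=\nabla F_i(BA).\tag{8}$$
This expression is bilinear in $(G,V)$ and has norm at most $\|G\|\|V\|$. Also, $\|g(V)\|\le\|V\|^2/2$, and the derivative of $g$ at $V$ has operator norm at most $\|V\|$.

On the ball $\|V\|\le2\sqrt\rho$, smoothness and (2) give
$$\|\nabla F_i(g(V))\|\le LQ+L\|V\|^2/2\le3L\rho.$$
Hence, on this ball, $\|\nabla J_i\|\le6L\rho^{3/2}$, and $\nabla J_i$ is Lipschitz with constant $\ell=4L\rho+3L\rho=7L\rho$.

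Write $h=h_t$, so that $h\ell\le1/4$. Since $6hL\rho^{3/2}\le\sqrt\rho$, induction on $k$ shows that all local iterates lie in the ball. So does $V_{t+1}$.

The quantity $d_i=\max_{k\le K}\|V^i_{t,k}-V_t\|$ satisfies $d_i\le h(\|\nabla J_i(V_t)\|+\ell d_i)$. Thus $d_i\le\frac43h\|\nabla J_i(V_t)\|$. By the variance identity and (8),
$$\frac1N\sum_i\|\nabla J_i(V_t)\|^2\le\|\nabla J(V_t)\|^2+\rho\sigma_t^2.$$
The error $D_t$ is the average of $\nabla J_i(V^i_{t,k})-\nabla J_i(V_t)$ over $i$ and $k<K$. Jensen's inequality gives
$$\|D_t\|^2\le2h^2\ell^2\big(\|\nabla J(V_t)\|^2+\rho\sigma_t^2\big),$$
which implies (3). Finally,
$$\begin{aligned}J(V_{t+1})-J(V_t)&\le\langle\nabla J(V_t),\Delta_t\rangle+\frac\ell2\|\Delta_t\|^2\\&=-\frac h2\|\nabla J(V_t)\|^2-\Big(\frac1{2h}-\frac\ell2\Big)\|\Delta_t\|^2+\frac h2\|D_t\|^2.\end{aligned}$$
Substituting (3) and using $h\ell\le1/4$ proves (4). □

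#### A.1.2 Proof of Lemma 3.5

We show by induction that $\|V_t\|^2\le\rho_t$ for $t\le T$. The case $t=0$ follows from (2). If the claim holds for all $s<t$, then (4) applies in those rounds with $\rho=\rho_s$. Summing and using (5),
$$\sum_{s<t}h_s\|\nabla J(V_s)\|^2+\sum_{s<t}\frac{\|\Delta_s\|^2}{h_s}\le8E.\tag{9}$$
Cauchy–Schwarz gives
$$\|V_t\|^2\le2\|V_0\|^2+2H_t\sum_{s<t}\frac{\|\Delta_s\|^2}{h_s},\tag{10}$$
and the right side is at most $\rho_t$. This completes the induction. The lemma follows from (9) at $t=T$. □

#### A.1.3 Proof of Theorem 3.6

In this proof, $C$ and $c$ are positive constants depending only on $L,\sigma,E,Q,\alpha$. They do not depend on $\gamma\in(0,1]$.

**Part (a).** For $t\le T$ we have $1+\rho_t\le CT^a$. Therefore $h_t\rho_t\le C\gamma T^{2a-1}\le C\gamma$ and
$$\sum_{t<T}h_t^3(1+\rho_t)^{3+2\alpha}\le C\gamma^3T^{a(6+2\alpha)-2}=C\gamma^3.$$
For small $\gamma$, condition (5) holds, and $\mathcal M_T\le8E/H_T=8E/(\gamma T^a)$.

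For $\alpha=0$, take
$$\theta=\max\Big\{28L,\Big(\frac{49L^2\sigma^2T}E\Big)^{1/3}\Big\},\qquad h=\min\Big\{\frac1{4Q\theta},\frac1{\sqrt{32E\theta T}}\Big\}.$$
Then $h\rho_t\le2Qh+16Eh^2T\le1/\theta$, which implies (5). Consequently,
$$\mathcal M_T\le\frac{8E}{hT}\le\frac{32EQ\theta}T+8E\sqrt{\frac{32E\theta}T}.$$
Substituting the two possible values of $\theta$ gives (6).

**Part (b).** Put $b_t=((t+1)/\log(t+3))^a$, so that $h_t=\gamma b_t/(t+1)$. Splitting the sum $H_t$ at $s+1=\sqrt t$ gives
$$H_t\le\frac\gamma a\Big(t^{a/2}+\frac{2^at^a}{\log^a(t+3)}\Big)\le C\gamma b_t.$$
Since $b_t$ is bounded away from zero, $1+\rho_t\le Cb_t$. Thus $h_t\rho_t\le C\gamma$ and
$$h_t^3(1+\rho_t)^{3+2\alpha}\le\frac{C\gamma^3}{(t+1)\log^2(t+3)}.$$
The right side is summable, so one small $\gamma$ satisfies (5) for all $T$. The schedule is decreasing, so $H_T\ge Th_{T-1}=\gamma b_{T-1}$. Lemma 3.5 gives the claim.

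**Part (c).** Apply Lemma 3.4 with $\rho=\bar\rho_t$. Since $\sigma_t\le\sigma\bar\rho_t^{\,\alpha}$, the last term of (4) is at most $h_t\xi_t^2$.

In a round without halving, this term is at most $\|\Delta_t\|^2/(9h_t)$. Over all rounds with halving, these terms sum to at most $(28L)^{-1}\sum_{j\ge0}4^{-j}$. Summing (4) therefore bounds the left side of (9) by $C$ for every $t$. Together with (10), this yields
$$\mathcal M_TH_T\le C,\qquad\bar\rho_t\le C(1+H_T)\quad(t\le T).$$

In a round with halving, (3) gives
$$\|\nabla J(V_t)\|\le3\xi_t+\|D_t\|\le(3+\sqrt2)\xi_t+\tfrac12\|\nabla J(V_t)\|.$$
Hence $\|\nabla J(V_t)\|\le18\xi_{t+1}$. Taking the last such round before $T$ shows that $\mathcal M_T\le C\xi_T^2$. If there is no such round, the same bound holds because $\xi_T=1$ and $\mathcal M_T\le\|\nabla J(V_0)\|^2\le L^2Q^3$.

Suppose $\mathcal M_T>0$. These bounds and $\mathcal M_T\le C$ imply $\bar\rho_t\le C/\mathcal M_T$ and $\xi_t\ge c\sqrt{\mathcal M_T}$ for $t<T$. Thus $h_t\ge c\mathcal M_T^{2+\alpha}$, and
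$$C\ge\mathcal M_TH_T\ge cT\mathcal M_T^{3+\alpha}.\qquad\square$$

### A.2 THE HARD INSTANCE

We first build a normalized instance. Fix $\omega,\zeta\in(0,1]$, which will set the gap and the heterogeneity. For a large number $R$, put
$$\varepsilon=\frac\omega R,\qquad\nu=2+2\alpha\in[2,4],\qquad\kappa=\frac K{K-1}\le2,\qquad\delta=\frac1{100}.$$
From now on, $C$ denotes an absolute constant. The phrase "for large $R$" refers to a threshold depending only on $\omega$ and $\zeta$.

#### A.2.1 Building blocks

Fix an even $C^\infty$ function $\beta$ that equals $0$ on $[-1,1]$, equals $1$ outside $(-2,2)$, and satisfies $0\le\beta'\le2$ on $[0,\infty)$. Let $\psi(t)=\int_0^t(1-\beta)$. Then $\psi(t)=t$ on $[0,1]$, and $\psi$ equals a constant in $[1,2]$ on $[2,\infty)$.

**The slope.** For $x>0$ define
$$f(x)=-4\omega\,\psi\big(x/(4R)\big).$$
Thus $f(x)=-\varepsilon x$ for $x\le4R$, and $-8\omega\le f\le0$ everywhere.

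**The transverse push.** Define
$$s(x)=1+\delta R\,\psi(x/R),\qquad m(t)=t(1-\beta(t)),$$
$$U(x,y)=s(x)^\nu m\big(y/s(x)\big),\qquad\Omega(w)=4(1+w^2)^{(1+\alpha)/2}.$$
The function $s$ is constant for $x\ge2R$, and
$$0\le s'\le\delta,\qquad\max\{1,\delta\min(x,R)\}\le s(x)\le1+\delta\min(x,2R).\tag{11}$$
Write $\bar s=1+2\delta R$. For large $R$ we have $8\bar s\le R/4$.

**The scales.** Let $n$ be the integer with $\varepsilon/R^2\le3^{-n}R<3\varepsilon/R^2$. Put
$$P_j=3^{j-n}R,\qquad w_j=\frac{2^jP_0}{1000}\quad(0\le j\le n),\qquad w_{n+1}=1.$$
We have $R^4/(3\omega)<3^n\le R^4/\omega$. For fixed $\omega$, it follows that $(3/2)^n$ has order $R^{4(1-\log_32)}$. This exponent is $1.476\ldots$, which lies in $(1,2)$. Therefore, as $R\to\infty$,
$$w_n\to0,\qquad\varepsilon\max_{j\le n}\frac{P_j}{w_j}=1000\,\varepsilon(3/2)^n=o(R),\qquad\varepsilon\max_{j\le n}\frac{P_j}{w_j^2}=\frac{10^6\varepsilon}{P_0}\le10^6R^2.\tag{12}$$
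Take $R$ large enough that $n\ge1$ and $w_n\le1/2$. For $0\le j\le n$ set
$$\chi_j(y)=\beta(y/w_j)-\beta(y/w_{j+1}).$$
Each $\chi_j$ is nonnegative and vanishes unless $w_j<|y|<2w_{j+1}$. At most two of these ranges contain a given $y$. The $k$th derivative of $\chi_j$ is bounded by $Cw_j^{-k}$ for $k\le2$, and
$$\beta(y)+\sum_{j=0}^n\chi_j(y)=\beta(y/w_0).\tag{13}$$

**The sawtooth functions.** Divide $I=[2R,3R]$ into cells of length $P_j$, and let $\Gamma_j$ be the set of their endpoints. On each cell $[b,b+P_j]$ define
$$S_j(b+t)=\beta\Big(\frac{2(P_j-t)}{w_j}\Big)\int_0^t\beta\Big(\frac{2t'}{w_j}\Big)dt'.$$
Set $S_j=0$ outside $I$. This function vanishes near $\Gamma_j$, so it is smooth. On each cell, its first factor is nonincreasing and lies in $[0,1]$. Hence
$$S_j'\le1\ \text{everywhere},\qquad S_j'(x)=1\ \text{if }x\in I\text{ and }\operatorname{dist}(x,\Gamma_j)\ge w_j.\tag{14}$$
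Also $0\le S_j\le P_j$, $|S_j'|\le CP_j/w_j$ and $|S_j''|\le CP_j/w_j^2$. Define
$$Z(x,y)=\kappa\varepsilon\sum_{j=0}^n\chi_j(y)S_j(x),\qquad\Phi(x,y)=Z(x,y)+\beta(y)\Big(\frac{\varepsilon x}{K-1}-f(x)\Big).$$
The function $\Phi$ is nonnegative and even in $y$, and it vanishes for $|y|\le w_0$. The function $Z$ vanishes for $x\notin I$. By (12), uniformly in $(x,y)$ and $K$,
$$|Z|\le2,\qquad\|\nabla Z\|=o(R),\qquad\|\nabla^2Z\|\le CR^2.\tag{15}$$

#### A.2.2 Client losses

For a smooth function $\phi(x,y)$ on $\{x>0\}$, define
$$\widehat\phi(p,q)=\beta(2\sqrt p)\,\phi\big(\sqrt p,\,q/\sqrt p\big)\quad(p>0),\qquad\widehat\phi(p,q)=0\quad(p\le0).$$
This function is smooth and vanishes for $p\le1/4$. For $x\ge1$, the functions $\widehat\phi(x^2,xy)$ and $\phi(x,y)$ have the same values and derivatives.

For $W\in\mathbb R^{3\times3}$, write $p=W_{11}$ and $q_l=(W_{1l}+W_{l1})/2$ for $l=2,3$. Set
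$$\begin{aligned}F(W)&=\widehat f(p)+\widehat\Phi(p,q_2)+\widehat\Phi(p,q_3),\\F_{2,\pm}(W)&=F(W)\mp\zeta\widehat U(p,q_2)-\zeta\big(\Omega(W_{22})-\Omega(W_{33})\big),\\F_{3,\pm}(W)&=F(W)\mp\zeta\widehat U(p,q_3)-\zeta\big(\Omega(W_{33})-\Omega(W_{22})\big).\end{aligned}$$
The four client losses $F_{2,\pm},F_{3,\pm}$ have mean $F$. The initialization is $B_0=A_0^\top=(1,0,0)^\top$.

**Lemma A.1 (Regularity).** *There is an absolute constant $C_0\ge8$ such that, for large $R$, every client loss $F_i$ is $C_0$-smooth, $J(V_0)-F^\star\le C_0\omega$, and*
$$\|\nabla F_i(W)-\nabla F(W)\|\le C_0\zeta(1+\|W\|)^\alpha\quad\text{for all }W.$$

*Proof.* The gap bound holds because $F\ge-8\omega$ and $J(V_0)=-\varepsilon$.

For the lifted functions it suffices to consider $x=\sqrt p\ge1/2$. With $y=q/\sqrt p$, the nonzero derivatives of the change of variables up to order two are
$$x_p=\frac1{2x},\quad y_q=\frac1x,\quad y_p=-\frac y{2x^2},\quad x_{pp}=-\frac1{4x^3},\quad y_{pq}=-\frac1{2x^3},\quad y_{pp}=\frac{3y}{4x^4}.$$
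On $|y|\le6x$, the first derivatives are at most $C/x$ and the second derivatives are at most $C/x^3$ in absolute value. Since $s(x)\le3x$, each $\phi\in\{f,\Phi,U\}$ is independent of $y$ on $|y|>6x$, so the derivatives of $y$ do not enter there. The cutoff $\beta(2x)$ varies only on $[1/2,1]$. The chain rule thus gives
$$\|\nabla\widehat\phi\|\le C\Big(\frac{|\phi|}{x^2}+\frac{\|\nabla\phi\|}x\Big),\qquad\|\nabla^2\widehat\phi\|\le C\Big(\frac{|\phi|}{x^4}+\frac{\|\nabla\phi\|}{x^3}+\frac{\|\nabla^2\phi\|}{x^2}\Big).\tag{16}$$

The functions $f$ and $\Phi-Z$, and their derivatives up to order two, are bounded by $Cx$. The function $Z$ satisfies (15) and is supported in $x\ge2R$. By (16), $\widehat f$ and $\widehat\Phi$ have Hessians bounded by $C$.

The function $s^\nu m(y/s)$ vanishes for $|y|\ge2s$, and its derivatives of order $k\le2$ in $(s,y)$ are bounded by $Cs^{\nu-k}$. Moreover, $|s'|\le1$ and $|s''|\le2\delta/R\le1/s$. Hence $\|\nabla^kU\|\le Cs^{\nu-k}\le Cx^{\nu-k}$ for $k=0,1,2$. By (16),
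$$\|\nabla\widehat U\|\le Cx^{\nu-2}=Cp^\alpha,\qquad\|\nabla^2\widehat U\|\le Cx^{\nu-4}\le C.$$

Finally, $|\Omega'(w)|\le8(1+|w|)^\alpha$ and $|\Omega''|\le8$. The coordinates $p,q_2,q_3,W_{22},W_{33}$ are linear functionals of $W$ of norm at most one, so the lemma follows. □

### A.3 DYNAMICS ON THE HARD INSTANCE

#### A.3.1 Reduction to the plane

Every client loss depends only on the symmetric part of $W$, so its gradient is symmetric. By (8), local steps and averaging preserve the relation $B=A^\top=:u$. A local step is
$$u\leftarrow u-\tau\nabla_u\big[F_i(uu^\top)\big],\qquad\tau=\eta_t/2.$$

Write $u=(x,y,z)$. The objective of client $(2,+)$ is even in $z$, so this client preserves $z=0$. For $x\ge1$ and $z=0$, its objective equals, up to a constant,
$$\varphi(x,y)=f(x)+\Phi(x,y)-\zeta U(x,y)-\zeta\Omega(y^2).$$
The other three objectives are obtained by reflecting $y$ and exchanging $y$ with $z$. When the clients start from a point $(x,0,0)$, they therefore have equal first coordinates, and their other coordinates cancel in the average. So the server stays on the first axis. There, (8) gives
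$$\|\nabla J\|^2=\varepsilon^2/2\qquad\text{whenever }1\le x\le4R.\tag{17}$$

Define the excess forward velocity and the reference speed by
$$e(x,y)=-\partial_x\varphi(x,y)+\frac\varepsilon{K-1},\qquad v(x)=\zeta s(x)^{\nu-1}.$$
For $1\le x\le4R$, we have $f(x)=-\varepsilon x$, and (13) yields
$$e(x,y)=\kappa\varepsilon\big(1-\beta(y/w_0)\big)+\kappa\varepsilon\sum_{j=0}^n\chi_j(y)\big(1-S_j'(x)\big)+\zeta\,\partial_xU(x,y).\tag{18}$$

**Lemma A.2 (Velocity bounds).** *For large $R$:*

*(i) If $1\le x\le4R$ and $y\ge0$, then $0\le e(x,y)\le v(x)$ and $-\partial_y\varphi(x,y)\ge v(x)/2$. Also $e(x,0)=\kappa\varepsilon$.*

*(ii) If $x\ge1$ and $y\ge2s(x)$, then $e(x,y)=0$ and $-\partial_y\varphi(x,y)\ge0$.*

*Proof.* (i) With $t=y/s(x)$,
$$\partial_xU=s's^{\nu-1}\big[(\nu-1)t(1-\beta(t))+t^2\beta'(t)\big].$$
The bracket lies in $[0,14]$ and vanishes at $t=0$. Thus $0\le\zeta\partial_xU\le14\delta v\le v/2$. Now (14) and (18) give $e\ge0$ and $e(x,0)=\kappa\varepsilon$.

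For $1\le x\le4R$, (11) gives $\|\nabla(f+\Phi-Z)\|\le C\varepsilon x\le C\varepsilon s(x)$. On the support of $Z$ we have $s\ge\delta R$, while $\|\nabla Z\|=o(R)$. Hence, for large $R$,
$$\varepsilon+\|\nabla(f+\Phi)\|\le\zeta s(x)/2\le v(x)/2.\tag{19}$$
This proves $e\le v$.

Next, $\partial_yU=s^{\nu-1}m'(t)$, where $m'=1$ on $[0,1]$ and $m'\ge-4$ everywhere. Moreover,
$$\frac d{dy}\Omega(y^2)=8(1+\alpha)y^3(1+y^4)^{(\alpha-1)/2}$$
is nonnegative, and it is at least $5y^{\nu-1}$ for $y\ge1$. Treating $y\le s$ and $y\ge s$ separately gives $\partial_y[U+\Omega(y^2)]\ge s^{\nu-1}$. Together with (19), this proves $-\partial_y\varphi\ge v/2$.

(ii) In this region $y\ge2$, so $\beta(y)=1$ and $\beta'(y)=0$. Both $Z$ and $U$ vanish together with their gradients. Hence $\nabla\varphi$ is the gradient of $\varepsilon x/(K-1)-\zeta\Omega(y^2)$. □

#### A.3.2 One round with an arbitrary stepsize

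Consider a round that starts at $(x_0,0,0)$ and uses any $\tau>0$. Let $(x_k,y_k)$ be the local iterates of client $(2,+)$, and put $e_k=e(x_k,y_k)$. The next server position is $(x_K,0,0)$.

**Lemma A.3 (Location of a round).** *Let $R$ be large and $1\le x_0\le3R$. Then $x_K\ge x_0$. If $x_K>x_0$, there is an index $k\in\{1,\dots,K-1\}$ such that $e_k>0$, $0\le y_1\le\dots\le y_k$, and*
$$x_K-x_0=\tau\sum_{l=1}^ke_l,\qquad k\tau\le\frac{2y_k}{v(x_0)},\qquad4y_k\le\frac R4.$$
*Furthermore, $x_1,\dots,x_k$ and $x_K$ all lie in $[x_0,x_0+4y_k]$.*

*Proof.* Since $e_0=K\varepsilon/(K-1)$, summing the local steps gives
$$x_k-x_0=\tau\Big[\frac{K-k}{K-1}\,\varepsilon+\sum_{l=1}^{k-1}e_l\Big]\qquad(1\le k\le K),\tag{20}$$
provided that $x_l\ge1$ for all $l<k$.

Call an index $k$ *inner* if $y_k<2s(x_k)$, and *outer* otherwise. We prove the following by induction on $k\le K$:

- $x_k\ge x_0$ and $0=y_0\le\dots\le y_k$;
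- if $k$ is inner, then all earlier indices are inner and $x_k-x_0\le2y_k$.

Both statements hold at $k=0$. Suppose they hold through some $k<K$. Every inner $l\le k$ has $x_l\le3R+4\bar s\le4R$, so Lemma A.2(i) applies to it. Lemma A.2(ii) applies to every outer $l\le k$. Hence $e_l\ge0$ for $l\le k$, and $y_{k+1}\ge y_k$. By (20), $x_{k+1}\ge x_0$.

If $k$ is outer, then $e_k=0$ and $x_{k+1}\le x_k$. Since $s$ is nondecreasing, $k+1$ is also outer. If $k$ is inner, then
$$x_{k+1}-x_k\le\tau v(x_k)\le2(y_{k+1}-y_k).$$
This completes the induction.

For an inner index $l$, (11) gives
$$s(x_l)\le s(x_0)+2\delta y_l\le s(x_0)+4\delta s(x_l).$$
Since $(1-4\delta)^{-3}\le2$, we obtain $v(x_0)\le v(x_l)\le2v(x_0)$.

By (20), $x_K-x_0=\tau\sum_{l=1}^{K-1}e_l$. If this is positive, let $k\le K-1$ be the last index with $e_k>0$. This index is inner by Lemma A.2(ii), and so are all earlier ones. Consequently $y_k\ge k\tau v(x_0)/2$, and
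$$x_K-x_0\le2k\tau v(x_0)\le4y_k\le8\bar s\le R/4.$$
For $l\le k$ we also have $0\le x_l-x_0\le2y_l\le2y_k$. □

#### A.3.3 A set that every stepsize crosses slowly

Define
$$\mathcal G=\Big\{x\in\big[\tfrac94R,\tfrac{11}4R\big]:\ \operatorname{dist}(x,\Gamma_j)>9w_{j+1}\ \text{for }0\le j\le n\Big\},$$
and write $|\cdot|$ for Lebesgue measure.

**Lemma A.4 (Slow crossing).** *For large $R$, we have $|\mathcal G|\ge R/4$. There is an absolute constant $C_1$ such that every round with $1\le x_0\le3R$ and $\tau\ge0$ satisfies*
$$\big|[x_0,x_K]\cap\mathcal G\big|\le\frac{C_1\varepsilon^2}{\zeta R^{3+2\alpha}}.$$

*Proof.* At scale $j$, each of the $R/P_j$ cells loses length at most $18w_{j+1}$. For $j<n$ the total loss is at most $36R(2/3)^j/1000$. For $j=n$ it is at most $18$. Thus, for large $R$,
$$|\mathcal G|\ge R/2-0.108R-18\ge R/4.$$

For the second claim, we may assume that $x_K>x_0$ and that $[x_0,x_K]$ contains a point $x^*\in\mathcal G$. Take $k$ from Lemma A.3. The interval $[x_0,x_0+4y_k]$ contains $x^*$ and has length at most $R/4$, so it lies in $I$. Since $s$ is constant on $I$, the last term of (18) vanishes at all iterates $l\le k$.

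Suppose that $\chi_j(y_k)(1-S_j'(x_k))>0$ for some $j$. Then $y_k<2w_{j+1}$, and (14) gives $\operatorname{dist}(x_k,\Gamma_j)<w_j$. Therefore
$$\operatorname{dist}(x^*,\Gamma_j)\le4y_k+w_j\le9w_{j+1},$$
which contradicts $x^*\in\mathcal G$.

Since $e_k>0$, the first term of (18) must be positive at $(x_k,y_k)$. Hence $y_k<2w_0=w_1$. For every $l\le k$, it follows that $\chi_j(y_l)=0$ for all $j\ge1$. Because $|S_0'|\le CP_0/w_0\le C$, equation (18) gives $e_l\le C\varepsilon$. Lemma A.3 now yields
$$x_K-x_0\le C\varepsilon k\tau\le\frac{C\varepsilon w_0}{v(x_0)}.$$
The claim follows from $w_0\le\varepsilon/R^2$ and $v(x_0)\ge\zeta(\delta R)^{1+2\alpha}$. □

### A.4 PROOF OF THEOREM 3.7

**The normalized instance.** Choose
$$\omega=\frac E{L\mu^2}\le1,\qquad\zeta=\frac\sigma{L\mu}\le1,\qquad R=\Big(\frac{8C_1\omega^2T}\zeta\Big)^{1/(6+2\alpha)}.$$
For $T\ge T_0(L,\sigma,E,\alpha)$, this $R$ is large enough for Lemmas A.1–A.4.

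Fix any stepsize sequence, and let $X_t$ be the server's first coordinate, so that $X_0=1$. Suppose that $X_t$ first exceeds $3R$ at some time $t\le T$. By Lemma A.3, the sequence is nondecreasing up to that time. The intervals $[X_l,X_{l+1}]$ with $l<t$ therefore cover $\mathcal G$. Lemma A.4 gives
$$\frac R4\le|\mathcal G|\le\frac{TC_1\omega^2}{\zeta R^{5+2\alpha}}=\frac R8,$$
a contradiction. Hence $1\le X_t\le3R$ for all $t\le T$. By (17),
$$\mathcal M_T=\frac{\omega^2}{2R^2}=\frac12\Big(\frac{\zeta\,\omega^{4+2\alpha}}{8C_1T}\Big)^{1/(3+\alpha)}.\tag{21}$$

**Rescaling.** Put $\lambda=L\mu^2/C_0$, and define
$$\widetilde F_i(W)=\lambda F_i(W/\mu),\qquad\widetilde V_0=\sqrt\mu\,V_0.$$
By Lemma A.1, these losses are $L$-smooth, and the initial gap is at most $\lambda C_0\omega=E$. Since $\mu\ge1$,
$$\|\nabla\widetilde F_i(W)-\nabla\widetilde F(W)\|\le L\mu\zeta(1+\|W\|/\mu)^\alpha\le\sigma(1+\|W\|)^\alpha.$$
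In the normalized instance, $\|\nabla F(g(V_0))\|=\varepsilon/2$, so $\|\nabla F_i(g(V_0))\|\le\varepsilon/2+2C_0\le3C_0$. Thus the rescaled instance satisfies (2) with $Q=2\mu+3\mu=5\mu$.

Finally, $\widetilde J_i(\sqrt\mu\,V)=\lambda J_i(V)$. A run on the rescaled instance with stepsizes $\eta_t$ is therefore $\sqrt\mu$ times a run on the normalized instance with stepsizes $\lambda\eta_t/\mu$. Squared gradient norms are multiplied by $\lambda^2/\mu=L^2\mu^3/C_0^2$. Since
$$(L^2\mu^3)^{3+\alpha}\,\zeta\,\omega^{4+2\alpha}=\frac{L\sigma E^{4+2\alpha}}{\mu^\alpha},$$
equation (21) gives (7) for every stepsize sequence. □
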